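\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Price}{\mathtt{Price}}
\newcommand{\gapmin}{\mathrm{gap}_{\min}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\class}{\mathfrak{M}(S,A,D)}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\rst}{\rho^\star}
\newcommand{\vst}{v^\star}
\newcommand{\alg}{\textsc{Bookmark}}

\begin{document}
\title{The limits of corruption-robust exploration without resets}
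\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In episodic reinforcement learning, one algorithm achieves regret $\tO(\sqrt T+C)$ for every number $C$ of adversarial corruptions. Lykouris, Simchowitz, Slivkins, and Sun, who introduced the model, asked whether corruption-robust guarantees extend to the infinite-horizon setting. We show that they do not, and we determine what replaces them. Our adversary must still commit to its corruptions $H$ steps at a time, but the state is never reset. Consider MDPs with $S$ states, $A$ actions and diameter $D$. If $H\le\min\{S-1,D\}$, no guarantee of the form $o(T)+O(C)$ is possible. For every larger $H$ up to $\sqrt T$, the best additive guarantee is of order $T^{2/3}H^{-1/3}+C$. Behind this rate is a trade-off: an algorithm whose regret is $R$ without corruption can be driven to regret of order $DT\sqrt{SA/(RH)}$ by $O(R/(DS))$ corruptions, whenever that quantity lies between $R$ and $T$. A polynomial-time algorithm matches this quantity in all parameters, up to logarithms, when $H\ge 32D$ and $T$ is large. The episodic gap-dependent guarantee fails as well: the inverse gap must be at least squared.
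\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent learns from the rewards and transitions it observes, and some of these may have been tampered with. In the model of \emph{adversarial corruptions}, the environment is a fixed Markov decision process (MDP) except on $C$ occasions chosen by an adversary. If $C$ is known, it suffices to widen the confidence intervals of an optimistic algorithm. The difficult task is to be nearly optimal at $C=0$ and to degrade gracefully when $C$ is \emph{unknown}.

This task has been accomplished for bandits \cite{LMPL18,GKT19,ZS21} and for episodic RL \cite{LSSS21,CDJ21,WDZ22}. These algorithms re-examine apparently bad decisions at random times. The adversary commits before it sees the learner's coins, so it cannot corrupt these checks without also corrupting many other rounds.

Many systems run continuously and are never reset. Lykouris, Simchowitz, Slivkins, and Sun \cite[Section 8]{LSSS21} list the extension of their guarantees to the infinite-horizon setting as an open direction. There is a natural way to attempt it: cut the trajectory into \emph{windows} of $H$ steps, require the adversary to commit before each window, and treat the windows as episodes. When $H$ is much larger than the diameter of the MDP, the learner can reach any state before the adversary reacts. One may then expect the episodic guarantees to survive.

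\subsection{Our contribution}

We show that they survive for no fixed $H$, and we characterize the achievable regret. The characterization has two parts.

First, there is a sharp threshold on the window length. Adapting to an unknown $C$ is possible in all MDPs with $S$ states and diameter $D$ if and only if
\begin{equation}\label{eq:threshold}
H>\min\{S-1,D\}.
\end{equation}
Below the threshold, an algorithm with regret $R=o(T)$ in the absence of corruption suffers linear regret under $O(R)$ corruptions.

Second, adaptation remains costly above the threshold. With $A$ actions, $O(R/(DS))$ corruptions raise the regret of such an algorithm to the order of
\begin{equation}\label{eq:price}
\Price(R):=T\cdot\min\Big\{1,\;D\sqrt{\tfrac{SA}{RH}}\Big\},
\end{equation}
whenever this is sufficiently larger than $R$. For $H\ge32D$, large $T$ and any $R\ge\sqrt{DSAT}$, our algorithm obtains
\begin{equation}\label{eq:intro-upper}
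\Regret=\begin{cases}\tO(R)&\text{if } C\le R/(4DSA),\\ \tO\big(R+\Price(R)+DSA\cdot C\big)&\text{for every }C.\end{cases}
\end{equation}
The regret, as a function of $C$, therefore has a jump. We locate the jump up to a factor $\tO(A)$. We determine its height up to logarithms whenever $\Price(R)\ge AR$.

For fixed $S,A,D,H$, every algorithm with $\sqrt T$ regret suffers $\Omega(T^{3/4})$ regret under $O(\sqrt T)$ corruptions. The best additive guarantee is $T^{2/3}H^{-1/3}+C$, which returns to the episodic rate only when $H$ reaches $\sqrt T$. Unlike the known impossibility results for unknown $C$, ours apply to an adversary that sees neither the current action nor the recent states. The loss comes entirely from not knowing $C$: a learner that knows $C$ obtains $\tO(\sqrt{DSAT}+DSA(S+C))$ for every $H$ (Lemma~\ref{lem:base}).

\xhdr{Our techniques.}
Our adversary hides a good region of the MDP. It corrupts only after seeing the learner in that region, and only often enough to make the region look slightly bad. Its expenditure is then proportional to the learner's own exploration cost. The learner can trust only the first $H$ steps of each trip to the region. With resets, trying a nearly optimal policy costs almost nothing. Without resets, each trip costs order $D$ in travel, however good the destination is. Regret $R$ thus buys about $RH/D$ trustworthy samples, and $n$ samples determine the optimal average reward only to accuracy $\sqrt{DSA/n}$. This gives \eqref{eq:price}.

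The algorithm runs several optimistic learners on random subsets of the windows. A learner that starts each window in an arbitrary state may be off by $D/H$ per step, which is far more than the accuracy we need. We therefore record the state in which each learner stopped and navigate back to it before that learner resumes. The navigation is itself learned from corrupted data.

\xhdr{Other results.}
The tabular guarantee of \cite{LSSS21} is of order $(1+C)/\gapmin+C^2$ for MDPs of fixed size, up to logarithms, where $\gapmin$ is the smallest positive gap. We rule out any analogue in which the exponent of $1/\gapmin$ is below $2$, whatever the polynomial dependence on $C$. We also show that windows with $S\le H\ll D$ cost an extra factor that is exponential in $S$.

\subsection{Related work}

\xhdr{Adversaries that commit in advance.}
The bandit model is due to Lykouris, Mirrokni, and Paes Leme \cite{LMPL18}, and the episodic model to \cite{LSSS21}. Wei, Dann, and Zimmert \cite{WDZ22} obtained $\tO(\sqrt T+C)$ for unknown $C$, and Jin et al.\ \cite{JLR23} extended this to adversarial losses. The closest infinite-horizon result we know is by Wei and Luo \cite{WL21}. They obtain $\tO(\sqrt{LT})$ regret when a communicating MDP changes $L$ times on a schedule fixed in advance.

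\xhdr{Adversaries that see the action.}
An adversary that sees the current action can imitate another instance at a cost comparable to the learner's regret. This is known to obstruct adaptation to an unknown $C$ \cite{LS19,BLKS21,WYDW21,HZZG22}; see \cite{LTWW24} for a comparison of the two kinds of adversary. Our lower bound for short windows uses the same idea, since an earlier state reveals what the learner is about to do. The new points are that \eqref{eq:threshold} is exact and that an obstruction persists above it. Adversaries that react to exploration also prevent adaptation to switching benchmarks \cite{MZ21,QW26}.

\xhdr{Switching costs.}
Our smallest instance is a two-armed bandit with switching costs. That problem has regret $\tO(\sqrt T)$ for i.i.d.\ rewards \cite{CDS13}. Dekel, Ding, Koren, and Peres \cite{DDKP14} proved a $\widetilde\Omega(T^{2/3})$ bound for oblivious adversarial rewards and applied it to adversarial MDPs. Amir et al.\ \cite{AAKL22} found an inverse squared gap when the rewards drift but the gap stays fixed. Those constructions perturb the rewards throughout the run, so they do not exclude a $\sqrt T+C$ guarantee. Indeed, our algorithm attains that guarantee against oblivious corruption.

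\xhdr{Average-reward RL.}
Our larger instance is built from the two-state gadget in the $\Omega(\sqrt{DSAT})$ bound of Jaksch, Ortner, and Auer \cite{JOA10}. Matching upper bounds without corruption appear in \cite{ZJ19,BZ24,ZZC26}. Our base learner combines span truncation \cite{BT09,FPLO18}, the monotone bonus and variance recursion of \cite{ZJD21}, and the enlarged bonus of \cite{LSSS21}. The subsampled layers come from \cite{LMPL18,LSSS21}, and the test that doubles their tolerance follows \cite{WDZ22}. Joining trajectory pieces at a common state resembles the regenerative cycles used for restless bandits \cite{TL12}.

\section{Preliminaries and main results}

\xhdr{Average-reward MDPs.}
An MDP has a finite state space $\calX$. Each state-action pair $z$ has an \emph{outcome law}, which is the joint law of a reward in $[0,1]$ and a next state. We write $r(z)$ for the mean reward and $p_z$ for the transition vector. The diameter is at most $D$ if, for all states $x,y$, some policy reaches $y$ from $x$ in at most $D$ steps in expectation. For integers $S,A\ge2$ and $D\ge1$, let $\class$ be the class of MDPs with at most $S$ states, $A$ actions, diameter at most $D$, and any initial state. For each of them, the optimal average reward $\rst\in[0,1]$ and some $\vst\in[0,D]^{\calX}$ satisfy
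\begin{equation}\label{eq:bellman}
\rst+\vst(x)=\max_a\big\{r(x,a)+p_{x,a}^\top\vst\big\}\qquad\forall x\in\calX;
\end{equation}
see \cite{Put94,BT09,JOA10}. The \emph{gap} of $(x,a)$ is the amount by which it falls short of this maximum, and $\gapmin$ is the smallest positive gap.

\xhdr{Corruptions without resets.}
The learner follows one trajectory $(x_t,a_t,r_t)_{t\le T}$, divided into $K$ windows of length $H$, so that $T=KH$. Before each window, the adversary selects which of its steps to corrupt. It knows the nominal MDP, the algorithm and the entire past, including the current state. It does not know the coins that the learner will toss in the window. In a corrupted step, the adversary chooses the reward in $[0,1]$ and the next state after seeing the action. All other steps follow the nominal MDP. The learner knows the state and action spaces, $D$, $H$ and $T$, and does not see which steps are corrupted.

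We let $C$ be the number of corrupted steps.\footnote{In \cite{LSSS21}, $C$ counts episodes. The two counts differ by a factor of at most $H$.} When $C$ appears in a bound on expected regret, it is a deterministic upper bound on this number.

\xhdr{Regret.}
We define $\Regret:=T\rst-\sum_{t\le T}r_t$. An algorithm has \emph{clean regret} at most $R$ if $\E[\Regret]\le R$ on every MDP in $\class$ when $C=0$.

\xhdr{Conventions and notation.}
The symbol $\lesssim$ hides absolute constants. We write $\iota:=c_0\ln(SAT/\delta)$, where $\delta\in(0,1/2]$ is a failure probability. The constants $c_0,c_1,\dots$ are absolute and sufficiently large, chosen in this order. The variance of $f$ under $p$ is $\Var(p,f)$.

\xhdr{Main results.}
We begin with the two lower bounds.

\begin{theorem}[Lower Bound for Short Windows]\label{thm:short}
Let $H\le\min\{S-1,D\}$ and $0<R\le T/64$. For any algorithm with clean regret at most $R$, some MDP in $\class$ and some adversary with $C\le32R$ force $\E[\Regret]\ge T/16$.
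\end{theorem}

\begin{theorem}[Lower Bound for Arbitrary Windows]\label{thm:long}
Let $S\ge4$, $D\ge16\lceil\log_AS\rceil$, $H\ge1$ and $c=10^{-5}$. Suppose that $0<R\le c\cdot\Price(R)$. For any algorithm with clean regret at most $R$, some MDP in $\class$ and some adversary with $C\le R/(cDS)$ force $\E[\Regret]\ge c\cdot\Price(R)$.
\end{theorem}

For the upper bound, assume \eqref{eq:threshold} and define
\begin{equation}\label{eq:reach}
(m,\kappa):=\begin{cases}(2D,\;1/2)&H>2D,\\(D,\;1/(D+1))&D<H\le2D,\\(S-1,\;(SD)^{1-S})&S\le H\le D,\end{cases}
\qquad\Lambda:=\frac m\kappa,\qquad
\chi:=\begin{cases}2&H\ge32D,\\5\Lambda&\text{otherwise.}\end{cases}
\end{equation}
In all cases $m<H$ and $\Lambda\ge D$. The main case is $H\ge32D$, where $\Lambda=4D$ and $\chi=2$.

\begin{theorem}[Main Guarantee]\label{thm:upper}
Let $H>\min\{S-1,D\}$ and $R\ge\max\{\sqrt{DSAT},\,\Lambda^2SA(H+\Lambda^2S^2)\}$. The algorithm \alg{} does not know $C$ and runs in time polynomial in $S,A,D,T$. For every MDP in $\class$ and every adversary, with probability at least $1-\delta$,
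\[
\Regret\lesssim\chi\,\iota^5\Big(R+\Lambda T\sqrt{\tfrac{SA}{RH}}+\Lambda SA\cdot C\Big).
\]
On the same event, $\Regret\lesssim\iota^4R$ if $C\le R/(\Lambda SA)$.
\end{theorem}

The next two corollaries concern the two guarantees known for episodic RL. Their lower bounds need only two states, known deterministic transitions, and corruption of rewards.

\begin{corollary}[Additive Guarantees]\label{cor:additive}
Fix $S,A,D$, and let $\min\{S-1,D\}<H\le\sqrt T$. Some algorithm has expected regret $\tO((T^2/H)^{1/3}+C)$ for all $C$. Conversely, if $R,\mu\ge1$ and an algorithm has expected regret at most $R+\mu C$ for all $C$, then $R\gtrsim(T^2/(\mu^2H))^{1/3}$.
\end{corollary}

\begin{corollary}[Gap-Dependent Guarantees]\label{cor:gap}
Fix $H\ge1$, $\gamma\in[0,2)$ and $k\ge0$. No algorithm has expected regret $O\big(\gapmin^{-\gamma}(1+C)^k\ln^kT\big)$ for all $T$, all $C$ and all MDPs in $\mathfrak M(2,2,1)$ that have a positive gap.
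\end{corollary}

An adversary that fixes its corrupted steps in advance is admissible for every $H$. Against it, Corollary~\ref{cor:additive} with $H$ of order $\sqrt T$ gives $\tO(\sqrt T+C)$.

\section{Our lower-bound framework: masking}\label{sec:masking}

All our lower bounds use one adversary. Let $\calM_-$ and $\calM_+$ be MDPs that differ only at one pair $z$, where their outcome laws satisfy
\begin{equation}\label{eq:mixture}
P_-=(1-\eta)P_++\eta Q
\end{equation}
for some $\eta\in[0,1]$ and some law $Q$. The nominal MDP will be $\calM_+$, and the adversary will make it look like $\calM_-$.

Fix a \emph{watched set} $W\subset\calX$ with $x_1\notin W$, and put $x_s:=x_1$ for $s<1$. Call step $t$ \emph{guarded} if $x_{t-H+1}\in W$. Let $N_W$ be the number of steps spent in $W$, and let $N^\circ$ be the number of unguarded plays of $z$. We write $\Pr_-$ and $\E_-$ for the uncorrupted run in $\calM_-$.

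\begin{lemma}[Masking]\label{lem:masking}
Suppose that $\E_-[N^\circ]\cdot\KL(P_-\|P_+)\le1/8$ and that $\overline C>0$ is at least $8\eta\,\E_-[N_W]$. Then there is an adversary for $\calM_+$ with $C\le\overline C$ under which every event $\mathcal E$ determined by the trajectory has probability at least $\Pr_-[\mathcal E]-3/8$.
\end{lemma}

\begin{proof}
Draw independent $\xi_t\sim\mathrm{Bernoulli}(\eta)$. The \emph{uncapped} adversary corrupts step $t$ if it is guarded and $\xi_t=1$. In such a step, it draws the outcome from $Q$ if the learner plays $z$, and from the nominal law otherwise. The window containing $t$ starts no earlier than $t-H+1$, so this adversary is admissible. Let $\Pr_1$ be the joint law of the $\xi_t$ and the trajectory.

Define $\Pr_0$ in the same way, except that unguarded plays of $z$ have law $P_-$. The coin $\xi_t$ is independent of the trajectory up to $a_t$. Hence \eqref{eq:mixture} shows that the trajectory has law $\Pr_-$ under $\Pr_0$. By the chain rule,
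\[
\KL(\Pr_0\|\Pr_1)=\E_-[N^\circ]\cdot\KL(P_-\|P_+)\le1/8,
\]
and Pinsker's inequality bounds the total variation distance by $1/4$.

Let $C'$ count the guarded steps with $\xi_t=1$. There are at most $N_W$ guarded steps, so $\E_0[C']\le\eta\,\E_-[N_W]$ and $\Pr_0[C'>\overline C]\le1/8$. Therefore
\[
\Pr_1[\mathcal E\cap\{C'\le\overline C\}]\ge\Pr_-[\mathcal E]-\tfrac18-\tfrac14 .
\]
The required adversary follows the uncapped one but skips any corruption that would exceed $\overline C$. The two produce the same trajectory on the event $\{C'\le\overline C\}$.
\end{proof}

This adversary is weaker than the model permits. It decides about every step without seeing the $H$ most recent actions, and the content of its corruptions is fixed in advance. In particular, the lower bounds do not depend on where the windows begin.

\section{Instantiation to cycles}\label{sec:cycles}

\xhdr{The instance.}
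Fix an integer $d\ge1$, a probability $\lambda\in(0,1]$ and $\Delta\in(0,1/4]$. The states are $0,\dots,d$, and $x_1=0$.
\begin{itemize}
\item At state $0$, the first action stays and pays $1/2$. The other actions move to state $1$ and pay $0$.
\item At a state $0<i<d$, every action pays $0$. It moves to $i+1$ with probability $\lambda$ and otherwise stays.
\item At state $d$, the first action stays and pays $\mathrm{Bernoulli}(1/2\pm\Delta)$ in $\calM_\pm$. The other actions move to state $0$ and pay $0$.
\end{itemize}
Both MDPs have diameter at most $1+(d-1)/\lambda$. Their optimal average rewards are $1/2$ in $\calM_-$ and $1/2+\Delta$ in $\calM_+$. The travel time $\sigma$ from $0$ to $d$ is one plus a sum of $d-1$ independent geometric variables with mean $1/\lambda$. Let $\psi:=\E[(H-\sigma)_+]$.

\begin{proposition}\label{prop:cycle}
Suppose that an algorithm has expected regret at most $R>0$ in the uncorrupted $\calM_-$. If $144\Delta^2R\psi\le1$ and $\Delta T\ge16R$, then some adversary for $\calM_+$ with $C\le32R$ forces $\E[\Regret]\ge\Delta T/4$.
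\end{proposition}

\begin{proof}
Let $z$ be the first action at state $d$, and let $W=\{1,\dots,d\}$. Let $Q$ stay at $d$ and pay $0$. Then \eqref{eq:mixture} holds with $\eta=2\Delta/(1/2+\Delta)\le4\Delta$. Since $\Delta\le1/4$, we have $\KL(P_-\|P_+)=2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le9\Delta^2$.

In $\calM_-$, every step has nonnegative expected regret. A step in $W$ costs at least $\Delta$, and a departure from state $0$ costs $1/2$. Hence $\E_-[N_W]\le R/\Delta$, and the expected number of departures is at most $2R$.

Consider an unguarded play of $z$ at time $t$. Let $t_0$ be the time of the last departure, and let $\sigma$ be the travel time that followed it. Then $t_0+\sigma\le t\le t_0+H-1$, so each departure accounts for at most $(H-\sigma)_+$ unguarded plays. Each travel time is independent of the history at its departure. Thus $\E_-[N^\circ]\le2R\psi$, and Lemma~\ref{lem:masking} applies with $\overline C=32R$.

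By Markov's inequality, $\Pr_-[N_W\le T/2]\ge1-2R/(\Delta T)\ge7/8$. In the corrupted $\calM_+$, the learner therefore spends at least $T/2$ steps at state $0$ with probability at least $1/2$. Each of these steps costs at least $\Delta$, and every other step has nonnegative expected regret.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Take $d=H$, $\lambda=1$ and $\Delta=1/4$. There are $H+1\le S$ states, the diameter is $H\le D$, and $\psi=0$. Apply Proposition~\ref{prop:cycle}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:additive}]
For the lower bound, take $d=1$, so that $\psi=H-1$, and take $\Delta=1/(12\sqrt{RH})$. Either $\Delta T<16R$, or Proposition~\ref{prop:cycle} gives $\Delta T/4\le R+32\mu R$. In both cases $\Delta T\le132\mu R$, which rearranges to the claim.

For the upper bound, apply Theorem~\ref{thm:upper} with $\delta=1/T$ and $R=c'(T^2/H)^{1/3}$. Since $(T^2/H)^{1/3}\ge\sqrt T\ge H$, the condition on $R$ holds for a suitable $c'=c'(S,A,D)\ge1$. Finally, $T/\sqrt{RH}\le(T^2/H)^{1/3}$.
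\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Take $d=1$ and $\Delta=T^{-\epsilon}$ with $\epsilon=1/(2k+4)$. The positive gaps are $\Delta$ and $1$ in $\calM_-$, and $\Delta$ and $1+2\Delta$ in $\calM_+$. The proposed guarantee gives regret at most $R=\tO(T^{\epsilon\gamma})$ in the uncorrupted $\calM_-$. Since $\gamma<2$, Proposition~\ref{prop:cycle} applies for large $T$ and forces regret $T^{1-\epsilon}/4$ with $C\le32R$. The guarantee allows only $\tO(T^{\epsilon\gamma(k+1)})$, and $\epsilon\gamma(k+1)<1-2\epsilon$. This is a contradiction.
\end{proof}

\xhdr{Windows between $S$ and $D$.}
For $S\le H\le D$, the parameter $\Lambda$ in Theorem~\ref{thm:upper} is exponential in $S$. An exponential factor is necessary when $H$ is well below $D$.

\begin{corollary}\label{cor:exp}
Let $3\le S\le D$ and $\Delta:=\min\big\{\tfrac14,\;\tfrac1{12\sqrt{RH}}\big(\tfrac{D-1}{eH}\big)^{(S-2)/2}\big\}$, and suppose that $\Delta T\ge16R$. For any algorithm with clean regret at most $R$, some MDP in $\class$ and some adversary with $C\le32R$ force $\E[\Regret]\ge\Delta T/4$.
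\end{corollary}

\begin{proof}
Take $d=S-1$ and $\lambda=(S-2)/(D-1)$, so that the diameter is at most $D$. The event $\sigma<H$ requires $S-2$ successes within $H$ trials. Hence $\psi\le H\binom H{S-2}\lambda^{S-2}\le H\big(\frac{eH}{D-1}\big)^{S-2}$. Apply Proposition~\ref{prop:cycle}.
\end{proof}

\section{Instantiation to MDPs with many regions}\label{sec:rooms}

To prove Theorem~\ref{thm:long}, we let the good pair hide among $\Omega(SA)$ candidates. We also make each trip cost $\Omega(D)$ and each sample $D$ times less informative.

\xhdr{The instance.}
Let $n:=\lfloor(S-1)/3\rfloor\ge S/6$, $\omega:=16/D\le1$ and $\Delta:=\Price(R)/(2600T)\le1/12$. The MDP $\calM_-$ has the following states.
\begin{itemize}
\item The initial state $o$. Its first action stays and pays $1/2$. The others move to $w$ and pay $0$.
\item A corridor state $w$ with reward $0$. Every action moves to the root of a tree with probability $\omega$ and otherwise stays.
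\item The internal nodes of a tree with leaves $l_1,\dots,l_n$ and depth at most $\lceil\log_AS\rceil$. Each internal node has between $2$ and $A$ children. Its actions select a child and pay $0$.
\item For each $i\le n$, a \emph{room} $\{l_i,u_i\}$. State $l_i$ pays $0$. Its first action moves to $u_i$ with probability $\omega(1/2-\Delta)$ and otherwise stays; its other actions move to $o$. State $u_i$ pays $1$. Each of its actions moves to $l_i$ with probability $q_-:=\omega(1/2+\Delta)$ and otherwise stays.
\end{itemize}
The MDP $\calM_+$ replaces $q_-$ by $q_+:=\omega(1/2-3\Delta)\in[\omega/4,1/2]$ at one pair $z=(u_i,a)$, chosen below.

There are at most $3n+1\le S$ states. Reaching $o$ from any state takes at most $4/\omega+\lceil\log_AS\rceil+1$ steps in expectation, and so does reaching any state from $o$. The diameter is thus at most $D/2+2\lceil\log_AS\rceil+2\le D$, and both MDPs lie in $\class$.

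\xhdr{Decomposing the regret.}
Let $\rho\le\rst$, and let $v\ge0$ be a function on states with $v(o)=0$. Define the \emph{slack} of step $t$ as $\rho+v(x_t)$ minus the expectation of $r_t+v(x_{t+1})$, given the past, the action and whether the step is corrupted. Telescoping gives
\begin{equation}\label{eq:slack}
\E[\Regret]\ge\E\Big[T\rho-\sum_tr_t\Big]=\E\Big[\sum_t\mathrm{slack}_t\Big]+\E[v(x_{T+1})]\ge\E\Big[\sum_t\mathrm{slack}_t\Big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
\emph{Step 1: the uncorrupted run.} In $\calM_-$, use $\rho=1/2$, with $v=1/\omega$ on the states $u_j$ and $v=0$ elsewhere. The slack is $0$ for staying at $o$. It is $\Delta$ for every action at $u_j$ and for the first action at $l_j$. It is $1/2$ for all other pairs. By \eqref{eq:slack}, the expected time in the rooms is at most $R/\Delta$, and the expected time at $w$ is at most $2R$. Every entry into a room follows a separate exit from $w$, so the expected number of entries is at most $2\omega R$.

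\emph{Step 2: choosing the hidden pair.} Divide each room's expected time by $R/\Delta$, divide its expected number of entries by $2\omega R$, and add the two. These numbers sum to at most $2$, so some room $i$ has value at most $2/n$. Let $W=\{l_i,u_i\}$. Then $\E_-[N_W]\le2R/(n\Delta)$, and $W$ is entered at most $4\omega R/n$ times in expectation. An unguarded step in $W$ comes fewer than $H$ steps after an entry. Averaging over actions, some $z=(u_i,a)$ satisfies $\E_-[N^\circ]\le4\omega RH/(nA)$.

\emph{Step 3: masking.} Let $Q$ pay $1$ and move to $l_i$. Then \eqref{eq:mixture} holds with $\eta=(q_--q_+)/(1-q_+)\le8\omega\Delta$. Bounding the KL divergence by the $\chi^2$ divergence gives
\[
\KL(P_-\|P_+)\le\frac{(q_--q_+)^2}{q_+(1-q_+)}\le128\,\omega\Delta^2 .
\]
Since $\Delta\le\frac D{2600}\sqrt{SA/(RH)}$, we obtain
\[
\E_-[N^\circ]\cdot\KL(P_-\|P_+)\le\frac{512\,\omega^2\Delta^2RH}{nA}\le\frac{512\cdot16^2\cdot6}{2600^2}<\frac18 .
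\]
Lemma~\ref{lem:masking} applies with $\overline C=128\omega R/n\le R/(cDS)$. The assumption on $R$ gives $\Delta T\ge16R$. By Step 1 and Markov's inequality, the learner spends at least $T/2$ steps outside all rooms with $\Pr_-$-probability at least $7/8$. In the corrupted $\calM_+$, it does so with probability at least $1/2$.

\emph{Step 4: the corrupted run.} Remaining in room $i$ and playing $a$ at $u_i$ earns the average reward
\[
\rho_+:=\frac{1/2-\Delta}{1-4\Delta}\ge\frac12+\Delta .
\]
Use $\rho=\rho_+$, with $v=1/(\omega(1-4\Delta))$ on the states $u_j$ and $v=0$ elsewhere. The slack is $0$ for the first action at $l_j$ and for an uncorrupted play of $z$. Any other play at a state $u_j$, corrupted or not, moves to $l_j$ with larger probability and so has positive slack. Leaving a room has slack $\rho_+$, and every step outside the rooms has slack at least $\Delta$. By \eqref{eq:slack} and Step 3, $\E[\Regret]\ge\Delta T/4\ge c\cdot\Price(R)$.
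\end{proof}

\section{Our algorithm: \alg}\label{sec:algorithm}

The algorithm coordinates copies of two routines. Each copy has a \emph{tolerance} $\theta$, controls some of the steps, and learns only from those steps. Which copy controls a step is decided before the outcome of that step. We state the guarantees of the routines here, and we define and analyze them in Appendix~\ref{app:routines}. Let $\delta':=\delta/(10T^2)$ and
\[
\Phi(n,\theta):=c_3\big(\iota\sqrt{DSAn}+\iota^2DSA(S+\theta)\big),\qquad\Psi(\theta):=c_3\,\iota^2\Lambda SA(\Lambda S+\theta).
\]

\xhdr{The base learner.}
The first routine maximizes reward. It experiences a \emph{jump} when one of its steps starts in a state other than the one where its previous step ended.

\begin{lemma}\label{lem:base}
With probability at least $1-\delta'$, the following holds for all $n$. If the first $n$ steps of a base learner contain at most $\theta$ corruptions and $J$ jumps, then their total reward differs from $n\rst$ by at most $\Phi(n,\theta)+c_3DJ$.
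\end{lemma}

\xhdr{The navigator.}
The second routine makes \emph{attempts} to reach a target state, and the target may change between attempts. An attempt lasts at most $m$ steps and \emph{succeeds} if it ends at the target. An attempt that starts at the target succeeds immediately. Every other attempt takes at least one step.

\begin{lemma}\label{lem:nav}
With probability at least $1-\delta'$, the following holds for all $n$. If the first $n$ attempts of a navigator contain at most $\theta$ corrupted steps and $s$ successes, then $mn\le2\Lambda s+\Psi(\theta)$.
\end{lemma}

\xhdr{Phases and layers.}
The algorithm runs in phases. Each phase has a guess $B$ for the corruption level, and the first guess is $R/(\Lambda SA)$. A phase starts a fresh \emph{default} base learner with tolerance $B$. It also starts \emph{layers} $\ell=0,\dots,\lceil\log_2T\rceil$ with
\[
q_\ell:=\min\Big\{\frac{RH}{\Lambda T},\;2^{-\ell-1}\Big\},\qquad\theta_\ell:=2^{\ell+1}q_\ell B+H\iota .
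\]
Layer $\ell$ has a fresh base learner and a fresh navigator, both with tolerance $\theta_\ell$. It also has a \emph{bookmark} $y_\ell\in\calX$, which is initially arbitrary. The first term in $q_\ell$ limits the cost of travel. The second lets the layer withstand $2^\ell B$ corruptions with a tolerance of only about $B$. Each window proceeds as follows.

\begin{enumerate}
\item With probability $q_\ell$, assign the window to layer $\ell$. With the remaining probability, let the default learner play the whole window.
\item If layer $\ell$ was chosen, its navigator makes attempts to reach $y_\ell$, for as long as more than $m$ steps remain and no attempt has succeeded. After a success, the layer's base learner plays the rest of the window, and $y_\ell$ becomes the state in which the window ends. If no attempt succeeds, the remaining steps use arbitrary actions.
\item Let $L$ and $G$ be the length and total reward of the phase so far. Let $n_\ell$ and $G_\ell$ be the number of steps and total reward of the base learner of layer $\ell$. If some layer with $n_\ell\ge1$ satisfies
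\begin{equation}\label{eq:test}
L\cdot\frac{G_\ell-\Phi(n_\ell,\theta_\ell)}{n_\ell}-G\;>\;\Gamma:=c_4\,\iota^4\Lambda SAB,
\end{equation}
then double $B$ and start a new phase.
\end{enumerate}

Because of the bookmarks, the base learner of a layer never experiences a jump. While that learner is within its tolerance, the fraction in \eqref{eq:test} is therefore a lower confidence bound on $\rst$.

\section{Regret guarantee for \alg}\label{sec:analysis}

The condition on $R$ in Theorem~\ref{thm:upper} implies that, in every phase,
\begin{equation}\label{eq:B}
\sqrt{DSAT}\le R\le\Lambda SAB,\qquad\Lambda S+H\le B,\qquad\theta_\ell\le2\iota B .
\end{equation}

\xhdr{Subsampling.}
Consider the end of any window in a phase. Let $C'$ be the number of corrupted steps in the phase so far. Let $k_\ell$ be the number of windows assigned to layer $\ell$ so far, and let $C_\ell$ be the number of corrupted steps in those windows. The adversary fixes the corrupted steps of a window before the layer is drawn. By Lemma~\ref{lem:conc}(ii), with probability at least $1-\delta'$, the following hold throughout the phase:
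\begin{equation}\label{eq:subsample}
\frac{q_\ell L}{2H}-\iota\le k_\ell\le\frac{2q_\ell L}H+\iota,\qquad C_\ell\le2q_\ell C'+H\iota .
\end{equation}
In particular, layer $\ell$ is within its tolerance while $C'\le2^\ell B$. We work on the event that \eqref{eq:subsample} and Lemmas~\ref{lem:base} and~\ref{lem:nav} hold for all phases and all copies of the routines. There are at most $T$ phases with at most $10T$ such statements each, so this event has probability at least $1-\delta$.

\xhdr{The cost of navigation.}
We next bound the time that a layer spends outside its base learner.

\begin{lemma}\label{lem:useful}
If $C'\le2^\ell B$, then
\[
k_\ell H-n_\ell\le4\Lambda k_\ell+2\Psi(\theta_\ell)\qquad\text{and}\qquad n_\ell\ge\frac{q_\ell L}{2\chi}-3\Psi(\theta_\ell).
\]
\end{lemma}

\begin{proof}
Each window of the layer has at least one attempt and at most $m$ arbitrary steps. Hence $k_\ell H-n_\ell$ is at most $2m$ times the number of attempts. If $s$ attempts succeeded, Lemma~\ref{lem:nav} gives $k_\ell H-n_\ell\le4\Lambda s+2\Psi(\theta_\ell)$. The first claim follows from $s\le k_\ell$.

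If $H\ge32D$, then $H\ge8\Lambda$ and $4\Lambda s\le k_\ell H/2$. Otherwise we use $s\le n_\ell$, which holds because every success leaves at least one step in the window. Both cases give $n_\ell\ge k_\ell H/\chi-2\Psi(\theta_\ell)$. The second claim now follows from \eqref{eq:subsample} and $H\iota\le\Psi(\theta_\ell)$.
\end{proof}

\xhdr{Regret within a phase.}
We treat separately the case in which the guess $B$ is large enough.

\begin{lemma}\label{lem:correct}
If $C'\le B$, then $L\rst-G\le\Gamma$ and \eqref{eq:test} fails for every layer.
\end{lemma}

\begin{proof}
All routines are within their tolerances, and the default learner has at most $\sum_\ell k_\ell$ jumps. A step outside the base learners has regret at most $1$. Lemmas~\ref{lem:base} and~\ref{lem:useful} therefore give
\[
L\rst-G\le\Phi(T,B)+\sum_\ell\Big(c_3Dk_\ell+\Phi(T,\theta_\ell)+4\Lambda k_\ell+2\Psi(\theta_\ell)\Big).
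\]
By \eqref{eq:subsample}, $Dk_\ell\le\Lambda k_\ell\le2R+\Lambda\iota$. By \eqref{eq:B}, every term is then $O(\iota^3\Lambda SAB)$. There are $O(\iota)$ terms, so the sum is at most $\Gamma$ when $c_4$ is large. By Lemma~\ref{lem:base}, the left side of \eqref{eq:test} is at most $L\rst-G$.
\end{proof}

\begin{lemma}\label{lem:phase}
Let $Z:=\Lambda T\sqrt{SA/(RH)}$. The regret of any phase is $O\big(\chi\iota^4(\Lambda SA(B+C)+Z)\big)$.
\end{lemma}

\begin{proof}
The last window of the phase costs at most $H\le B$. Evaluate all quantities just before that window. Let $\ell$ be the smallest layer with $2^\ell B\ge C$, so that $2^\ell B\le B+2C$. Write $\Psi=\Psi(\theta_\ell)$.

If $L\le12\chi\Psi/q_\ell$, we bound the regret by $L$. Otherwise, Lemma~\ref{lem:useful} gives $n_\ell\ge q_\ell L/(4\chi)$. The test \eqref{eq:test} has just failed, so Lemma~\ref{lem:base} yields $L\rst-G\le\Gamma+2L\Phi(n_\ell,\theta_\ell)/n_\ell$. Since $\Phi(n,\theta_\ell)\le c_3\iota\sqrt{DSAn}+\Psi$, in both cases
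\begin{equation}\label{eq:phase}
L\rst-G\lesssim\Gamma+\chi\iota\sqrt{DSAT/q_\ell}+\chi\Psi/q_\ell .
\end{equation}
We have $1/q_\ell\le\Lambda T/(RH)+2^{\ell+1}$. Together with \eqref{eq:B}, this gives
\begin{align*}
\sqrt{DSAT/q_\ell}&\le Z+2^{\ell+1}\Lambda SAB,\\
\Psi/q_\ell&\lesssim\iota^3\Lambda SA\Big(2^\ell B+\frac{\Lambda S+H}{q_\ell}\Big)\lesssim\iota^3\Big(2^\ell\Lambda SAB+Z\cdot\Lambda(\Lambda S+H)\sqrt{\tfrac{SA}{RH}}\Big).
\end{align*}
The square of the factor multiplying $Z$ is at most $2\Lambda^2SA(\Lambda^2S^2+H)/R\le2$. Substituting into \eqref{eq:phase} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:correct}, the guess is doubled only if $B<C$. Hence there are $O(\iota)$ phases, and each has $\Lambda SAB\le\max\{R,2\Lambda SAC\}$. Summing Lemma~\ref{lem:phase} over the phases gives the first bound. If $C\le R/(\Lambda SA)$, there is only one phase, and Lemma~\ref{lem:correct} bounds its regret by $c_4\iota^4R$. The running time follows from the definitions in Appendix~\ref{app:routines}.
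\end{proof}

\section{Conclusions}

Adapting to an unknown corruption level requires samples that the adversary cannot anticipate. Without resets, these samples are unavailable when the windows are short, and they must be paid for by travel when the windows are long. We identified the exact threshold between the two cases and the optimal trade-off in the second.

Several questions remain. We do not claim that the coefficient $DSA$ of $C$ in \eqref{eq:intro-upper} is optimal, and our bounds on the location of the jump differ by a factor of $A$. Corollary~\ref{cor:gap} shows that the inverse gap needs exponent at least $2$, but we have not proved a matching gap-dependent upper bound. Our algorithm also needs to know $D$ and $H$. Finally, the open direction in \cite{LSSS21} includes stochastic shortest path problems, which have resets and are not covered by our lower bounds.

\appendix

\section{Omitted proofs for the two routines}\label{app:routines}

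Fix one copy of a routine with tolerance $\theta$, and let $\zeta:=S\iota+\theta$. We index its own steps by $i$. Step $i$ plays $z_i=(x_i,a_i)$, receives $r_i$ and moves to $x_i'$, and we write $p_i:=p_{z_i}$. As in \cite{LSSS21}, we also use an \emph{idealized} outcome $(\tilde r_i,\tilde x_i')$. It has the nominal law given the past and $z_i$, and it equals the actual outcome unless the step is corrupted.

We apply Lemma~\ref{lem:conc}(i) to $O(S^2A)$ martingales formed from idealized outcomes. These bounds hold together with probability at least $1-\delta'$. Everything below is on that event, while at most $\theta$ of the routine's steps are corrupted.

\subsection{Model estimates}

For each pair $z$, let $N(z)$ be the largest power of two not exceeding the number of plays of $z$. Let $\hat r(z)$ and $\hat p_z$ be the empirical averages over the first $N(z)$ plays. For an unplayed pair, put $N(z)=1$ and $\hat r(z)=0$, and let $\hat p_z$ be uniform. An \emph{update} occurs when the number of plays of a pair reaches a power of two. Let $N_i$ be the value of $N(z_i)$ before step $i$. There are at most $SA\iota$ updates, and $\sum_i1/N_i\le SA\iota$.

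\begin{lemma}\label{lem:est}
Fix a pair and omit it from the notation. For every $F>0$ and $f:\calX\to[0,F]$:
\begin{enumerate}
\item[(a)] $|\hat r-r|+|(\hat p-p)^\top\vst|\lesssim\sqrt{(1+\Var(p,\vst))\iota/N}+D\zeta/N$;
\item[(b)] $|(\hat p-p)^\top f|\lesssim\sqrt{S\,\Var(p,f)\iota/N}+F\zeta/N$;
\item[(c)] $\Var(p,f)\lesssim\Var(\hat p,f)+F^2\zeta/N$ and $\Var(\hat p,f)\lesssim\Var(p,f)+F^2\zeta/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The claims are trivial for an unplayed pair. Otherwise, let $\tilde r$ and $\tilde p$ be the averages of the idealized outcomes. Then $|\hat r-\tilde r|$ and the total variation distance between $\hat p$ and $\tilde p$ are at most $\theta/N$. Lemma~\ref{lem:conc}(i), applied to the rewards and to $\vst$, gives (a). It also gives
\[
|\tilde p(y)-p(y)|\le\sqrt{p(y)\iota/N}+\iota/N\qquad\forall y\in\calX .
\]
For (b), multiply this by $|f(y)-p^\top f|$, sum over $y$, and apply Cauchy--Schwarz. For (c), the display implies $p(y)\le2\tilde p(y)+3\iota/N$ and $\tilde p(y)\le2p(y)+3\iota/N$. Hence
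\[
\Var(p,f)\le\sum_yp(y)\big(f(y)-\hat p^\top f\big)^2\le2\Var(\hat p,f)+F^2(2\theta+3S\iota)/N .
\]
The other inequality follows in the same way, centering at $p^\top f$.
\end{proof}

\subsection{The base learner (Lemma~\ref{lem:base})}

For $v\in[0,D]^{\calX}$ and $\alpha_z:=c_1\iota/N(z)$, define
\[
\bar Q(z,v):=\hat r(z)+\hat p_z^\top v+\max\Big\{\sqrt{\alpha_z\Var(\hat p_z,v)},\;\alpha_zD\Big\}+\sqrt{\alpha_z}+\frac{c_1D\zeta}{N(z)},
\]
and let $\calL v(x):=\max_a\bar Q((x,a),v)$. The operator $\calL$ is monotone. Indeed, wherever the first term attains the inner maximum, the derivative of $\bar Q$ in $v(y)$ is at least $\hat p_z(y)\big(1-D\sqrt{\alpha_z/\Var(\hat p_z,v)}\big)\ge0$. Elsewhere it equals $\hat p_z(y)$.

Initially and after every update, the learner tries $\rho=1,1-\frac1T,\dots,0$ in turn. For each $\rho$, it starts from $v\equiv D$ and computes $v':=\min\{D,\calL v-\rho\}$.
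\begin{itemize}
\item If $v'\ge v-1/T$ in every coordinate, it accepts $(\rho,v)$.
\item Otherwise, if $v'$ has a negative coordinate, it rejects $\rho$.
\item Otherwise, it replaces $v$ by $v'$ and repeats.
\end{itemize}
The iterates decrease, so each $\rho$ takes at most $SDT+1$ iterations. The value $\rho=0$ is never rejected. Until the next update, the learner plays an action maximizing $\bar Q((x,\cdot),v)$ for the accepted $v$. We write $v_i$ for the vector in use at step $i$.

\begin{proof}[Proof of Lemma~\ref{lem:base}]
\emph{Optimism.} For large $c_1$, Lemma~\ref{lem:est}(a,c) and \eqref{eq:bellman} give $\rst+\vst\le\calL\vst$. If $\rho\le\rst$, monotonicity keeps all iterates above $\vst\ge0$, so $\rho$ is not rejected. The accepted $\rho$ is thus at least $\rst-1/T$, and
\[
\rst+v_i(x_i)\le\bar Q(z_i,v_i)+2/T .
\]
Let $g_i:=v_i-\vst+D$, which takes values in $[0,2D]$. Apply Lemma~\ref{lem:est}(a), then (b) to $g_i$ and (c) to $v_i$, and use $\Var(p_i,\vst)\le2\Var(p_i,v_i)+2\Var(p_i,g_i)$. This gives
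\begin{equation}\label{eq:onestep}
\rst+v_i(x_i)\le r(z_i)+p_i^\top v_i+e_i,
\end{equation}
where
\[
e_i:=c_2\bigg(\sqrt{\frac{\big(1+\Var(p_i,v_i)+S\,\Var(p_i,g_i)\big)\iota}{N_i}}+\frac{D\zeta}{N_i}\bigg).
\]
By \eqref{eq:bellman}, $\rst+\vst(x_i)\ge r(z_i)+p_i^\top\vst$. Therefore
\begin{equation}\label{eq:drift}
v_i(x_i)-p_i^\top v_i\le1+e_i,\qquad g_i(x_i)-p_i^\top g_i\le e_i .
\end{equation}

\emph{Total variances.} Call $i\le n$ a \emph{break} if $i=n$, if step $i$ is corrupted, or if it is followed by an update or a jump. There are at most $\beta:=2SA\iota+\theta+J$ breaks. If functions $\phi_i:\calX\to[0,F]$ change only at updates, then telescoping between breaks gives
\begin{equation}\label{eq:telescope}
\Big|\sum_{i\le n}\big(\phi_i(\tilde x_i')-\phi_i(x_i)\big)\Big|\le F\beta .
\end{equation}
For $f\in\{v,g\}$, let $\Sigma(f):=\sum_{i\le n}\Var(p_i,f_i)$ and write
\[
\Sigma(f)=\sum_i\big(p_i^\top f_i^2-f_i(\tilde x_i')^2\big)+\sum_i\big(f_i(\tilde x_i')^2-f_i(x_i)^2\big)+\sum_i\big(f_i(x_i)^2-(p_i^\top f_i)^2\big).
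\]
The first sum is a martingale with increments at most $4D^2$. Its total conditional variance is at most $16D^2\Sigma(f)$, because squaring is $4D$-Lipschitz on $[0,2D]$. By Lemma~\ref{lem:conc}(i), it is at most $\Sigma(f)/2+12D^2\iota$. The second sum is at most $4D^2\beta$ by \eqref{eq:telescope}. Each term of the third is at most $4D$ times the corresponding bound in \eqref{eq:drift}. With $U:=\sum_{i\le n}e_i+D\beta$, we conclude that
\[
\Sigma(v)\lesssim Dn+DU,\qquad\Sigma(g)\lesssim DU .
\]

\emph{The confidence sum.} Cauchy--Schwarz and $\sum_i1/N_i\le SA\iota$ give
\begin{align*}
U&\lesssim\iota\sqrt{SA\big(n+\Sigma(v)+S\,\Sigma(g)\big)}+DSA\iota\zeta+D\beta\\
&\lesssim\iota\sqrt{DSAn}+\iota\sqrt{DS^2A\,U}+DSA\iota\zeta+D\beta .
\end{align*}
Solving for $U$ yields $U\lesssim\iota\sqrt{DSAn}+\iota^2DSA(S+\theta)+DJ$.

\emph{Conclusion.} By \eqref{eq:bellman} and \eqref{eq:onestep},
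\[
\sum_i\big(p_i^\top\vst-\vst(x_i)\big)\le\sum_i\big(\rst-r(z_i)\big)\le\sum_i\big(p_i^\top v_i-v_i(x_i)\big)+\sum_ie_i .
\]
The sums involving $\vst$ and $v_i$ each split into a sum of the form \eqref{eq:telescope} and a martingale with total conditional variance $O(Dn+DU)$. Since $D\iota\le D\beta\le U$, both are $O(U+\sqrt{Dn\iota})$ in absolute value. Finally, $|\sum_i(r(z_i)-r_i)|\le\sqrt{n\iota}+\iota+\theta$. The lemma follows for large $c_3$.
\end{proof}

\subsection{The navigator (Lemma~\ref{lem:nav})}

We first justify the parameters in \eqref{eq:reach}.

\begin{lemma}\label{lem:reach}
In the nominal MDP, for all states $x,y$, some policy reaches $y$ from $x$ within $m$ steps with probability at least $\kappa$.
\end{lemma}

\begin{proof}
The first two cases of \eqref{eq:reach} follow from Markov's inequality. For the third, draw an edge from $x'$ to $x''$ if some action makes that transition with probability at least $1/(SD)$. Let $Y$ be the set of states with a path to $y$, including $y$ itself. From outside $Y$, every action enters $Y$ with probability less than $1/D$. A state outside $Y$ would therefore need more than $D$ steps in expectation to reach $y$. Hence $Y=\calX$, and we follow a path with at most $S-1$ edges.
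\end{proof}

Let $b(z):=c_1\big(\sqrt{S\iota/N(z)}+\zeta/N(z)\big)$. At the start of an attempt with target $y$, the navigator lets $V_0$ be the indicator of $y$. For $j=1,\dots,m$, it sets $V_j(y):=1$ and
\[
V_j(x):=\min\Big\{1,\;\max_a\big(\hat p_{x,a}^\top V_{j-1}+b(x,a)\big)\Big\}\qquad(x\ne y).
\]
With $j$ steps left, it plays a maximizing action. The attempt ends when $y$ is reached, when $m$ steps have passed, or when an update occurs.

\begin{proof}[Proof of Lemma~\ref{lem:nav}]
By Lemma~\ref{lem:est}(b), $|(\hat p_z-p_z)^\top V|\le b(z)$ for all $V:\calX\to[0,1]$. By induction, $V_j$ dominates the best probability of reaching $y$ within $j$ steps. Thus $V_m\ge\kappa$ by Lemma~\ref{lem:reach}. Moreover, if step $i$ is taken with $j$ steps left, then
\[
V_j(x_i)-V_{j-1}(x_i')\le2b(z_i)+p_i^\top V_{j-1}-V_{j-1}(x_i').
\]
Sum this inequality over the steps of the first $n$ attempts, of which there are at most $mn$. The left side telescopes within each attempt. The initial value is at least $\kappa$. The final value is at most $1$ after a success or an update, and is $0$ otherwise. The left side therefore sums to at least $\kappa n-s-SA\iota$.

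On the right side, the bonuses sum to $O(\iota\sqrt{S^2Amn}+SA\iota\zeta)$. The remaining terms form a martingale except in corrupted steps, so they sum to at most $\sqrt{mn\iota}+\iota+\theta$. By the AM--GM inequality,
\[
\kappa n\le s+O\big(\iota\sqrt{S^2Amn}+SA\iota\zeta\big)\le s+\frac{\kappa n}2+O\big(\iota^2SA(\Lambda S+\theta)\big).
\]
Subtracting $\kappa n/2$ and multiplying by $2\Lambda=2m/\kappa$ proves the lemma.
\end{proof}

\section{Standard concentration inequalities}

\begin{lemma}\label{lem:conc}
If $c_0$ is large enough, each of the following holds simultaneously for all $n\le T$, with probability at least $1-(\delta/(SAT))^{10}$.
\begin{enumerate}
\item[(i)] Let $X_i$ be martingale differences with $|X_i|\le b$, and let $\Sigma_n$ be the sum of their first $n$ conditional variances. Then $|\sum_{i\le n}X_i|\le\sqrt{\Sigma_n\iota}+b\iota$.
\item[(ii)] Let $X_i\in[0,b]$ be adapted, with conditional means $\mu_i$. Then
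\[
\tfrac12\sum_{i\le n}\mu_i-b\iota\le\sum_{i\le n}X_i\le2\sum_{i\le n}\mu_i+b\iota .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Freedman's inequality \cite{Fre75}, with a union bound over dyadic upper bounds on $\Sigma_n$ between $b^2$ and $2b^2T$. For (ii), we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. Hence $\exp\big(\sum_{i\le n}(X_i-2\mu_i)/b\big)$ and $\exp\big(\sum_{i\le n}(\mu_i/2-X_i)/b\big)$ are supermartingales, and the maximal inequality for nonnegative supermartingales gives the claim.
\end{proof}

\end{document}
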